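\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{Lemma}{Lemma}
\newtheorem{Theorem}{Theorem}
\newtheorem{Corollary}{Corollary}
\newtheorem{Assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{Remark}{Remark}
\newtheorem{Example}{Example}
\newcommand{\iu}{\mathrm{i}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\col}{\operatorname{col}}
\newcommand{\re}{\operatorname{Re}}

\begin{document}
\title{Data-driven Event-triggered Control from Arbitrarily Slow State Samples: The Role of the Input Matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper asks when an unknown continuous-time linear system can be controlled from finitely many noisy state samples, if no derivative is measured and nothing is known about how fast the system is. The system is controllable, with $n$ states and $m$ inputs, and the noise is bounded. An exact representation of the data is first derived for arbitrary sampling instants. It is then shown that, if the input matrix is known, every sampling schedule with $2n$ intervals suffices. For almost every input that switches once per interval and every sufficiently small noise level $\varepsilon$, a singular value test and a convex program enclose all consistent systems in a ball of radius $O(\varepsilon)$. A bound on the input matrix suffices with $\max\{2n,n+m+1\}$ intervals, and piecewise linear inputs need no prior knowledge of either matrix with $2(n+m)$ intervals. Every dynamic event-triggered design satisfying a strict model-based quadratic condition is then certified from data, for small noise and varying delays shorter than the closed-loop sampling period. Finally, a converse is proved for piecewise constant inputs and no information on the input matrix. If the system has an oscillatory mode that does not decay, then, for any positive disturbance bound, even a noise-free record is consistent with a system that no zero-order-hold controller stabilizes under varying delays.
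\end{abstract}

\section{Introduction}
In sampled-data and event-triggered control, the input is updated at instants that depend on the network and on the state \cite{Hetel,Tabuada,Girard}. Stability then depends on the motion of the plant over a continuum of holding times. Knowing its transition over one fixed period is not enough to compute admissible sampling intervals, delays, or triggering thresholds.

Data-driven control replaces the model by a record of measurements \cite{Willems,DePersis}, and asks for a controller that works for all systems consistent with the record and a noise bound \cite{Informativity,Slemma}. This program was carried out for aperiodic sampling by Berberich et al.\ \cite{Berberich}, and for dynamic event-triggering with delays by Wang et al.\ \cite{Wang}. Both works use samples of the state derivative. Both propose to obtain them by finite differences, which needs a dense record and prior bounds on the state and input matrices, and both leave better ways to future research. Later contributions avoid derivatives by expanding, filtering, or integrating continuous signals \cite{Rapisarda,Possieri,Wakaiki}, or quantify the information lost when such signals are sampled \cite{Eising,Wakaiki}. These approaches rely on the signal between samples being available or well approximated.

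For slow samples, the obstacle is aliasing. It has long been known that restrictions on the coefficients \cite{Phillips} or irregular sampling \cite{Shapiro,Ding} can restore uniqueness of a continuous-time model, and that finitely many generic experiments distinguish the identifiable parameters of an analytic system \cite{Sontag}. Uniqueness is weaker than what robust control requires. Since the set of candidate models is not compact, systems of arbitrarily high frequency may fit the record arbitrarily well even when only one system fits it exactly. We are not aware of an earlier worst-case guarantee that excludes them using only finitely many arbitrarily spaced noisy samples.

Our starting point is the comparison in \cite{Wang} between known and unknown input matrices. There, knowing the input matrix enlarges the computed sampling bounds. We show that once the derivative data are removed, it can decide whether any guarantee exists. The reason is that a very fast mode with a bounded input coefficient barely responds to a piecewise constant input. A record in which every mode responds therefore rules out very fast modes. The contributions are the following.
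\begin{enumerate}
\item[\textbf{c1)}] A fundamental lemma for state samples at arbitrary instants, which characterizes a controllable system by an equation that is linear in its unknowns. The underlying rank condition holds generically with $n+m+1$ intervals, or $n+1$ if the input matrix is known, and never with fewer (Theorems \ref{th:fund} and \ref{th:exc}).
\item[\textbf{c2)}] An enclosure of all systems consistent with a noisy record, which uses no prior bound on the state matrix. For exciting experiments and small noise, its radius is proportional to the noise level, and it recovers strict model-based quadratic certificates for dynamic event-triggered control with delays (Theorems \ref{th:encl} and \ref{th:control}, Corollary \ref{cor:ramp}).
\item[\textbf{c3)}] An impossibility theorem for piecewise constant inputs, an unrestricted input matrix, and varying delays. It covers every experiment on a plant with a non-decaying oscillatory mode, and almost every zero-order-hold experiment on plants such as the inverted pendulum (Theorem \ref{th:imp}).
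\end{enumerate}
Table \ref{tab} collects the sample counts.

\begin{table}[h]
\caption{Numbers of sampling intervals that suffice for every schedule and almost every input with one breakpoint per interval.}
\label{tab}\centering
\begin{tabular}{llll}
\hline
Input matrix & Input signal & No noise & Small bounded noise\\
\hline
known & piecewise constant & $n+1$ & $2n$\\
norm bound known & piecewise constant & $n+m+1$ & $\max\{2n,n+m+1\}$\\
unrestricted & piecewise constant & $n+m+1$ & none in general (Theorem \ref{th:imp})\\
unrestricted & piecewise linear & $n+m+1$ & $2(n+m)$\\
\hline
\end{tabular}
\end{table}

Section \ref{sec:pre} describes the data, their representation, and the triggering scheme. Section \ref{sec:main} proves the results, Section \ref{sec:ex} gives two examples, and Section \ref{sec:con} concludes.

{\it Notation.} Norms are Euclidean or spectral, $\|x\|_P^2:=x^TPx$, $\col\{\cdot\}$ stacks its arguments, and $\iu$ is the imaginary unit. For a complex matrix $H$, $\underline\sigma(H)$ is the minimum of $\|\xi^TH\|$ over complex unit vectors $\xi$. With a pair $(A,B)$ we associate
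\[
A_e:=\begin{bmatrix}A&B\\0&0\end{bmatrix},\qquad \Phi(t):=e^{At},\qquad \Gamma(t):=\int_0^te^{Ar}B\,dr,
\]
so that $[\Phi(t)~\Gamma(t)]$ consists of the first $n$ rows of $e^{A_et}$. ``Almost every'' refers to Lebesgue measure.

\section{Preliminaries}\label{sec:pre}
\subsection{Sampled data from an unknown system}
The true system is a controllable pair $(A_*,B_*)\in\R^{n\times n}\times\R^{n\times m}$. In an offline experiment, its state is measured at instants $T_0<\dots<T_N$ according to
\begin{equation}\label{eq:data}
\dot x(t)=A_*x(t)+B_*u(t)+w(t),\qquad y_i=x(T_i)+v_i .
\end{equation}
The lengths $\ell_i:=T_{i+1}-T_i$, $i=0,\dots,N-1$, need not be small or equal. The input is known. Except in Corollary \ref{cor:ramp}, it is piecewise constant with finitely many switches. No bound on $A_*$ is available. For $B_*$ we consider two alternatives.

\begin{Assumption}[Known input matrix]\label{as:known}
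The matrix $B_*$ is known, and $\bar b:=\|B_*\|$.
\end{Assumption}
\begin{Assumption}[Bounded input matrix]\label{as:bound}
The matrix $B_*$ is unknown, but a number $\bar b\ge\|B_*\|$ is known.
\end{Assumption}
The next assumption is in force throughout.
\begin{Assumption}[Noise bound]\label{as:noise}
The disturbance $w$ is measurable, and $\|w(t)\|\le\bar w$ and $\|v_i\|\le\bar v$ for known $\bar w,\bar v\ge0$.
\end{Assumption}
We define the noise level by
\[
\varepsilon:=\Big(\sum_{i=0}^{N-1}(\bar w\ell_i+2\bar v)^2\Big)^{1/2}.
\]
Let $\Sigma$ be the set of all real pairs $(A,B)$ that can produce $y_0,\dots,y_N$ in \eqref{eq:data}, for some initial state and some noise satisfying Assumption \ref{as:noise}. Let $\Sigma_0\subset\Sigma$ consist of the pairs with $B=B_*$ under Assumption \ref{as:known}, and of those with $\|B\|\le\bar b$ under Assumption \ref{as:bound}.

\subsection{Data-based system representation without derivatives}
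For a signal $f$ on $[T_0,T_N]$ and $s\in\C$, let $\mathcal Lf(s)$ be the matrix with the $N$ columns
\[
\int_{T_i}^{T_{i+1}}e^{s(T_{i+1}-t)}f(t)\,dt,\qquad i=0,\dots,N-1 .
\]
It is an entire function of $s$. The record determines the functions
\[
D(s):=\big[y_{i+1}-e^{s\ell_i}y_i\big]_{i=0}^{N-1},\qquad U(s):=\mathcal Lu(s),\qquad
\Lambda(s):=\operatorname{diag}\big\{\min(1,e^{-\ell_i\re s})\big\}_{i=0}^{N-1}.
\]
For a pair $(A,B)$ with trajectory $x$, put $X:=\mathcal Lx$. This function is not measured. The cases of known and unknown input matrix are treated together by setting
\begin{equation}\label{eq:cases}
\begin{array}{lllll}
B_*\text{ known:}& p:=n,&\cA:=A,&Z:=X,&M(s):=D(s)-B_*U(s),\\[2pt]
B_*\text{ unknown:}& p:=n+m,&\cA:=A_e,&Z:=\col\{X,U\},&M(s):=\col\{D(s),-sU(s)\}.
\end{array}
\end{equation}
In the first case, only pairs with $B=B_*$ are considered. In both cases $M$ is computed from the data.

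\begin{Lemma}[Data-based representation]\label{lem:rep}
For every $(A,B)\in\Sigma$, with a trajectory $x$ that produces the record, there is an entire function $W$ such that
\begin{equation}\label{eq:rep}
D(s)=(A-sI)X(s)+BU(s)+W(s),\qquad \|W(s)\Lambda(s)\|\le\varepsilon,\qquad s\in\C .
\end{equation}
Hence, with $\tilde W:=W$ or $\tilde W:=\col\{W,0\}$ in the two cases of \eqref{eq:cases},
\begin{equation}\label{eq:div}
M(s)=(\cA-sI)Z(s)+\tilde W(s).
\end{equation}
If $\varepsilon=0$, a pair is consistent with the record if and only if $(\cA-sI)^{-1}M(s)$ extends to an entire function.
\end{Lemma}
\begin{proof}
Integrate the derivative of $e^{s(T_{i+1}-t)}x(t)$ over $[T_i,T_{i+1}]$. This gives the identity in \eqref{eq:rep} with $W(s)=\mathcal Lw(s)+[v_{i+1}-e^{s\ell_i}v_i]_i$. Column $i$ of $W\Lambda$ has norm at most $\bar w\ell_i+2\bar v$, which gives the bound. Equation \eqref{eq:div} and the ``only if'' part follow.

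Conversely, run a given pair without noise on each interval, starting from $y_i$, and let $r_i$ be $y_{i+1}$ minus the final state. The same computation gives \eqref{eq:div} with the constant matrix $W=[r_i]_i$. If $(\cA-sI)^{-1}M(s)$ is entire, then so is $(\cA-sI)^{-1}\tilde W$. This function vanishes at infinity, so all $r_i$ are zero by Liouville's theorem.
\end{proof}

\begin{Remark}[Related work]
Integration against test functions is the classical modulating function method \cite{Shinbrot}, which evaluates integrals such as $X(s)$ from a continuous record. Here we use only that $X$ has no poles. For equidistant samples, $D$ is the matrix pencil of the data-based controllability test in \cite{Informativity}.
\end{Remark}

\subsection{Dynamic event-triggering transmission scheme}\label{sec:trigger}
We use the scheme of \cite{Wang} and allow the delay to vary. As in that paper, the closed loop is noise-free. The state $x_j:=x(jh)$ is sampled with a period $h$ unrelated to the $\ell_i$. Let $\hat x_j$ be the latest transmitted sample, with $\hat x_{-1}=0$ and $\hat x_0=x_0$, and let
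\[
\rho(x,\hat x):=\sigma_1\|x\|_\Omega^2+\sigma_2\|\hat x\|_\Omega^2-\|\hat x-x\|_\Omega^2,\qquad \Omega\succ0,\quad\sigma_1,\sigma_2\ge0 .
\]
Given $\eta_0\ge0$, $\lambda\in(0,1)$, and $\theta\ge1/(1-\lambda)$, the triggering rule (for $j\ge1$) and the dynamic variable are
\begin{equation}\label{eq:trig}
\hat x_j=\begin{cases}x_j,&\eta_j+\theta\rho(x_j,\hat x_{j-1})<0,\\ \hat x_{j-1},&\text{otherwise,}\end{cases}
\qquad \eta_{j+1}=(1-\lambda)\eta_j+\rho(x_j,\hat x_j).
\end{equation}
The input is initially zero and becomes $K\hat x_j$ at time $jh+d_j$, where $d_j\in[\underline d,\bar d]\subset[0,h)$ is unknown. If $\eta_j\ge0$, then $\rho(x_j,\hat x_j)\ge-\eta_j/\theta$ in both branches. Thus $\eta_j\ge0$ for all $j$, as observed in \cite{Wang}.

\section{Main Results}\label{sec:main}
A subscript $*$ on $Z$, $M$, $D$, or $\gamma$ refers to the noise-free response of the true system, where
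\begin{equation}\label{eq:gamma}
\gamma:=\inf_{s\in\C}\underline\sigma\big(D(s)\Lambda(s)\big).
\end{equation}
We call an experiment \emph{exciting} if
\begin{enumerate}
\item[(E1)] $Z_*(s)$ has rank $p$ for every $s\in\C$, and
\item[(E2)] $\gamma_*>0$.
\end{enumerate}
Condition (E1) replaces the rank conditions on the data matrices in \cite{Wang}. Condition (E2) will exclude fast modes.

\subsection{A fundamental lemma for arbitrary sampling instants}

\begin{Theorem}[Fundamental lemma]\label{th:fund}
Let $\varepsilon=0$. Then (E1) holds if and only if there exist an entire $N\times p$ matrix $G$ with real Taylor coefficients and a constant matrix $\hat\cA$ such that
\begin{equation}\label{eq:bezout}
M(s)G(s)=\hat\cA-sI,\qquad s\in\C .
\end{equation}
In that case, every consistent pair has $\cA=\hat\cA=\cA_*$. No bound on $A_*$ or $B_*$ is needed.
\end{Theorem}
\begin{proof}
Let $S_1,\dots,S_r$ be the matrices that select $p$ of the $N$ columns. Under (E1), the entire functions $\det(Z_*S_k)$ have no common zero. Finitely many entire functions without a common zero generate the unit ideal \cite[Theorem 15.15]{Rudin}, so $\sum_kc_k\det(Z_*S_k)=1$ for some entire $c_k$. Then $G:=\sum_kc_kS_k\operatorname{adj}(Z_*S_k)$ satisfies $Z_*G=I$. Averaging $G(s)$ with $\overline{G(\bar s)}$ preserves this identity and makes the coefficients real. By \eqref{eq:div}, equation \eqref{eq:bezout} holds with $\hat\cA=\cA_*$.

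Conversely, assume \eqref{eq:bezout} and take any consistent pair. By \eqref{eq:div},
\[
Z(s)G(s)-I=(\cA-sI)^{-1}(\hat\cA-\cA)
\]
off the spectrum of $\cA$. The left side is entire and the right side vanishes at infinity. Hence $\cA=\hat\cA$ and $ZG=I$. For the true pair, this gives (E1).
\end{proof}

Although the samples depend on $A$ through $N$ different matrix exponentials, \eqref{eq:bezout} is linear in $(G,\hat\cA)$. We next show that short experiments are exciting. Consider two designs, each parametrized by $(\tau_i,u_i)_{i=0}^{N-1}$ with $u_i\in\R^m$.
\begin{enumerate}
\item[(D1)] \emph{Prescribed schedule.} The instants $T_i$ and the initial value of the input are arbitrary and fixed. The input switches to $u_i$ at time $T_{i+1}-\tau_i$, where $\tau_i\in(0,\ell_i)$.
\item[(D2)] \emph{Zero-order hold.} The input equals $u_i$ on $[T_i,T_{i+1})$, and $\ell_i=\tau_i\in(0,\infty)$.
\end{enumerate}
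We use a dimension argument of the kind found in \cite{Sontag}. Call a subset of a real-analytic or complex manifold \emph{$k$-thin} if it is covered by countably many connected submanifolds, of the same kind, of dimension at most $k$. A $(-1)$-thin set is empty. Manifolds are second countable.

\begin{Lemma}[Dimension reduction]\label{lem:cut}
Let $\Theta$ be a real-analytic (or complex) manifold and $\mathcal O$ a connected open subset of a real Euclidean space. Let $f(\vartheta,\chi)$ be real-valued analytic (or holomorphic) in $\vartheta\in\Theta$. Suppose that, for each $\vartheta$, it is real-analytic in $\chi\in\mathcal O$ and not identically zero. If $S\subset\Theta$ is $k$-thin, then $\{\vartheta\in S:f(\vartheta,\chi)=0\}$ is $(k-1)$-thin for almost every $\chi$.
\end{Lemma}
\begin{proof}
Choose a point $\vartheta_l$ in each covering submanifold $S_l$. For almost every $\chi$, we have $f(\vartheta_l,\chi)\ne0$ for all $l$. Then the restriction of $f(\cdot,\chi)$ to $S_l$ has finite order at each of its zeros. At such a zero, in a local chart, some partial derivative (possibly of order zero) vanishes and has nonzero gradient. The regular zero sets of these countably many derivatives, in countably many charts, are hypersurfaces of $S_l$ that cover the zeros.
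\end{proof}

A length $\ell$ is \emph{non-pathological} if no two distinct points of $\operatorname{spec}(A_*)\cup\{0\}$ differ by an integer multiple of $2\pi\iu/\ell$; compare \cite{Kalman}.

\begin{Theorem}[Excitation]\label{th:exc}
Fix any initial state.
\begin{enumerate}
\item[a)] In each of the designs (D1) and (D2), and for almost every $(\tau_i,u_i)_i$, (E1) holds if $N\ge p+1$ and (E2) holds if $N\ge2n$.
\item[b)] No experiment with $N\le p$ satisfies (E1).
\item[c)] Let $B_*$ be known. An experiment of type (D2) is exciting if $n+m$ of its intervals have the same non-pathological length and the corresponding noise-free vectors $\col\{x(T_i),u_i\}$ are linearly independent.
\end{enumerate}
\end{Theorem}
\begin{proof}
All quantities in this proof refer to the noise-free true system, and $x_i:=x(T_i)$.

a) Choose the parameters $\chi_i=(\tau_i,u_i)$ one after another. Given the earlier ones, $x_{i+1}$ is analytic in $\chi_i$ and affine in $u_i$ with coefficient $\Gamma(\tau_i)$. By controllability, $\xi^T\Gamma(\cdot)$ does not vanish on any interval if $\xi\ne0$.

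For (E1), let $\Theta$ be the disjoint union over $k$ of $\C\times\{\xi\in\C^p:\xi_k=1\}$. Its complex dimension is $p$. Let $f_i$ be entry $i$ of the row $\xi^TZ(s)$, which is holomorphic in $(s,\xi)$ and analytic in $\chi_i$. Write $\xi=\col\{\xi_x,\xi_u\}$, omitting $\xi_u$ if $B_*$ is known. Then $f_i$ is affine in $u_i$ with coefficient
\[
\int_0^{\tau_i}e^{s(\tau_i-t)}\big(\xi_x^T\Gamma(t)+\xi_u^T\big)\,dt .
\]
Suppose that this vanishes for all admissible $\tau_i$. Multiplying by $e^{-s\tau_i}$ and differentiating gives $\xi_x^T\Gamma(\tau_i)+\xi_u^T\equiv0$. Letting $\tau_i\to0$ gives $\xi_u=0$, and then $\xi_x=0$, which is excluded. So Lemma \ref{lem:cut} applies at every step, and after $p+1$ steps the $f_i$ have no common zero. The set of parameter sequences for which a common zero exists is the projection of a closed subset of a $\sigma$-compact space, so it is measurable. By Fubini's theorem it is null. This proves (E1).

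For (E2), apply the same argument twice more. First take real $\xi$ with one entry equal to $1$, and $f_i=\xi^Tx_{i+1}$. It follows that $x_1,\dots,x_n$ span $\R^n$. Next take $(\alpha,\xi)\in\R\times\C^n$ with one entry of $\xi$ equal to $1$, which gives real dimension $2n-1$, and
\[
f_i=|\xi^Tx_{i+1}|^2-e^{2\alpha\ell_i}|\xi^Tx_i|^2 .
\]
The part quadratic in $u_i$ is $|\xi^T\Gamma(\tau_i)u_i|^2\not\equiv0$. Hence, for almost every experiment with $N\ge2n$, these $f_i$ have no common zero.

Suppose that $\gamma=0$ for such an experiment. Then $\xi_k^TD(s_k)\Lambda(s_k)\to0$ for some $s_k$ and unit vectors $\xi_k$. We may assume $\xi_k\to\xi$ and $\re s_k\to\alpha\in[-\infty,\infty]$. If $\alpha$ is finite, then all $f_i$ vanish at $(\alpha,\xi)$. If $\alpha=-\infty$, then $\xi^Tx_i=0$ for $1\le i\le N$. If $\alpha=+\infty$, then $\xi^Tx_i=0$ for $0\le i\le N-1$. Since $N-1\ge n$, each case is a contradiction.

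b) Only $N=p$ needs an argument. Under (E1), $\det Z$ is an entire function of exponential type without zeros. By Hadamard's factorization theorem it equals $ce^{bs}$ with $c\ne0$. But $Z(\iu\omega)\to0$ as $\omega\to\pm\infty$ by the Riemann--Lebesgue lemma, which is impossible for such a determinant.

c) Let $\ell$ be the common length. Let $F$ be an entire function whose zeros are simple and differ by integer multiples of $2\pi\iu/\ell$. We claim that $[I~0]F(A_e)$ has rank $n$. At most one zero of $F$ is an eigenvalue of $A_e$. If there is none, $F(A_e)$ is invertible. If there is one, say $\mu_0$, then $F(A_e)=(A_e-\mu_0I)F_1(A_e)$ with $F_1(A_e)$ invertible, and $[I~0](A_e-\mu_0I)=[A-\mu_0I~~B]$ has rank $n$ by controllability.

Let $Q$ be the invertible matrix of the $n+m$ given vectors. The corresponding columns of $X(s)$ form $[I~0]F(A_e)Q$ with $F(\mu)=(e^{\mu\ell}-e^{s\ell})/(\mu-s)$. This proves (E1). The corresponding columns of $D(s)$ form $[\Phi(\ell)-zI~~\Gamma(\ell)]Q$ with $z=e^{s\ell}$. By the claim with $F(\mu)=e^{\mu\ell}-z$, the continuous function
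\[
z\mapsto\underline\sigma\big([\Phi(\ell)-zI~~\Gamma(\ell)]\big)/\max(1,|z|)
\]
is positive on $\C$. It tends to $1$ at infinity, so it is bounded away from zero. Further columns cannot decrease $\underline\sigma$, and (E2) follows.
\end{proof}

By part a), parameters drawn from any probability density give an exciting experiment with probability one. Part c) covers equidistant samples under the usual rank condition of discrete-time data-driven control, however long the non-pathological period is.

\subsection{Data-based enclosure of all consistent systems}
We now allow noise. Let $V_i$ be the sum of the norms of the jumps of the function that equals $u$ on $[T_i,T_{i+1})$ and zero elsewhere, and put $V_u:=(\sum_iV_i^2)^{1/2}$. The first lemma extracts from the data the frequency bound that is usually assumed.

\begin{Lemma}[Spectral bound]\label{lem:spec}
If $\gamma>\varepsilon$ and $(A,B)\in\Sigma$, then every eigenvalue $s$ of $A$ satisfies
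\[
|s|\le\frac{\|B\|\,V_u}{\gamma-\varepsilon}.
\]
\end{Lemma}
\begin{proof}
Let $s\ne0$ and $\xi^TA=s\xi^T$ with $\|\xi\|=1$. Integration by parts shows that column $i$ of $U(s)\Lambda(s)$ has norm at most $V_i/|s|$. Multiplying \eqref{eq:rep} by $\xi^T$ removes $X$, so
\[
\gamma\le\|\xi^TD(s)\Lambda(s)\|\le\|B\|V_u/|s|+\varepsilon .\qedhere
\]
\end{proof}

A bound on the eigenvalues does not bound the matrix. The second lemma closes this gap. Its proof combines the matrix form of Rouch\'e's theorem \cite{GohbergSigal} with contour integrals of the type used for nonlinear eigenvalue problems \cite{Beyn}.

\begin{Lemma}[Perturbation of a left divisor]\label{lem:div}
Let $\mathcal D$ be a finite union of open discs with disjoint closures, whose radii sum to $L$. Let all eigenvalues of the $p\times p$ matrices $\cA$ and $\hat\cA$ lie in $\mathcal D$. Suppose that
\[
\hat\cA-sI+\Delta(s)=(\cA-sI)H(s)
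\]
with $\Delta$ and $H$ holomorphic near the closure of $\mathcal D$. If $\|(\hat\cA-sI)^{-1}\|\le\kappa$ and $\|\Delta(s)\|\le\delta$ on $\partial\mathcal D$, and $4L\kappa^2\delta\le1$, then $\|\cA-\hat\cA\|\le4L\kappa\delta$.
\end{Lemma}
\begin{proof}
Write $\langle f\rangle:=\frac1{2\pi\iu}\oint_{\partial\mathcal D}f(s)\,ds$ and $F_t:=\hat\cA-sI+t\Delta(s)$ for $t\in[0,1]$. Since $\langle F_0^{-1}\rangle=-I$, we have $L\kappa\ge1$, and therefore $\kappa\delta\le1/4$. On $\partial\mathcal D$, each $F_t$ is thus invertible with $\|F_t^{-1}\|\le2\kappa$. By the argument principle, $\det F_1$ has as many zeros in $\mathcal D$ as $\det F_0$, namely $p$.

The factor $\det(\cA-sI)$ of $\det F_1$ already has $p$ zeros in $\mathcal D$. Hence $H$ is invertible on the closure of $\mathcal D$, and Cauchy's theorem gives $\langle F_1^{-1}(\cA-sI)\rangle=\langle H^{-1}\rangle=0$. Substituting $\cA-sI=(\cA-\hat\cA)+F_1-\Delta$ yields
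\[
\langle F_1^{-1}\rangle(\cA-\hat\cA)=\langle F_1^{-1}\Delta\rangle .
\]
The right side has norm at most $2L\kappa\delta$. Also $\|\langle F_1^{-1}\rangle+I\|=\|\langle F_1^{-1}\Delta F_0^{-1}\rangle\|\le2L\kappa^2\delta\le1/2$, so $\langle F_1^{-1}\rangle$ has an inverse of norm at most $2$.
\end{proof}

\begin{Theorem}[Enclosure from noisy samples]\label{th:encl}
Let Assumption \ref{as:known} or \ref{as:bound} hold.
\begin{enumerate}
\item[a)] Suppose that $\gamma>\varepsilon$ and $R>\bar bV_u/(\gamma-\varepsilon)$. Let a real matrix $\hat\cA$, a real $N\times p$ polynomial matrix $G$, and a scalar $\delta$ satisfy the convex constraints
\begin{equation}\label{eq:prog}
\begin{gathered}
\|\hat\cA\|\le R/2,\qquad\delta\le R/16,\\
\|M(s)G(s)-(\hat\cA-sI)\|+\varepsilon\|\Lambda(s)^{-1}G(s)\|\le\delta\qquad\text{for all }|s|=R .
\end{gathered}
\end{equation}
Then every pair in $\Sigma_0$ satisfies $\|\cA-\hat\cA\|\le8\delta$.
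\item[b)] Fix an exciting experiment and any $R>\max\{2\|\cA_*\|,\bar bV_u/\gamma_*\}$. There exist $C,\varepsilon_0>0$ such that, for $0<\varepsilon\le\varepsilon_0$ and every admissible noise realization, the hypotheses of a) can be met with $\delta\le C\varepsilon$ and $\deg G\le\lceil\log_2(1/\varepsilon)\rceil$. In particular, $\Sigma_0$ has diameter at most $16C\varepsilon$.
\end{enumerate}
\end{Theorem}
\begin{proof}
a) Take a pair in $\Sigma_0$. By Lemma \ref{lem:spec}, the spectrum of $\cA$ lies in $\mathcal D=\{|s|<R\}$. By \eqref{eq:div},
\[
(\cA-sI)ZG=\hat\cA-sI+\Delta,\qquad\Delta:=MG-(\hat\cA-sI)-\tilde WG .
\]
The function $\Delta$ is entire. Since $\tilde WG=(\tilde W\Lambda)(\Lambda^{-1}G)$, \eqref{eq:prog} gives $\|\Delta\|\le\delta$ on $\partial\mathcal D$. Lemma \ref{lem:div} applies with $H=ZG$, $L=R$, and $\kappa=2/R$.

b) The implied constants below depend only on the true system, the experiment, and $R$. By variation of constants, each $y_i$ is within $O(\varepsilon)$ of its noise-free value. Hence $\|(D-D_*)\Lambda\|=O(\varepsilon)$ uniformly on $\C$, and $\gamma\ge\gamma_*-O(\varepsilon)$. This gives the hypotheses on $\gamma$ and $R$ for small $\varepsilon$.

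By Theorem \ref{th:fund}, $M_*G_*=\cA_*-sI$ for an entire $G_*$ with real coefficients. Let $G$ be its Taylor polynomial of degree $k=\lceil\log_2(1/\varepsilon)\rceil$. Cauchy's estimates on $|s|=2R$ give $\|G-G_*\|=O(2^{-k})=O(\varepsilon)$ on $|s|=R$. On this circle we also have $\|M-M_*\|=O(\varepsilon)$. So \eqref{eq:prog} holds with $\hat\cA=\cA_*$ and $\delta=C\varepsilon$, for suitable $C$ and all small $\varepsilon$.
\end{proof}

The hypotheses of part a) involve only the record, the noise bounds, and the prior information on $B_*$. One may therefore try increasing values of $R$ and minimize $\delta$ for each; every feasible point gives a valid enclosure. The order $\varepsilon$ cannot be improved. Indeed, a noise-free record is consistent with $(A,B_*)$ whenever $\|A-A_*\|\max_t\|x(t)\|\le\bar w$.

\begin{Remark}[Computation]\label{rem:comp}
Any lower bound may replace $\gamma$ in part a). Taking $\alpha=\re s$ and $P=\re(\xi\bar\xi^T)$ shows that
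\[
\gamma^2\ge\inf_{\alpha\in\R}\ \min_{P\succeq0,\ \operatorname{tr}P=1}\ \sum_i\Lambda_{ii}(\alpha)^2\big(\|y_{i+1}\|_P-e^{\alpha\ell_i}\|y_i\|_P\big)^2 .
\]
The inner problem is convex, because $(\sqrt a-\sqrt b)^2$ is convex in $(a,b)$. The bound is positive for almost every noise-free experiment of type (D1) or (D2) with $N>n(n+1)/2$. To see this, repeat the proof of (E2) with $P$, of each fixed rank, in place of $\xi$.

The weights in \eqref{eq:prog} are as large as $e^{R\ell_i}$, so one large disc may be poorly conditioned. By \eqref{eq:div}, an eigenvalue $s$ of a consistent $\cA$ also satisfies $\underline\sigma(M(s)\Lambda(s))\le\varepsilon$. Lemma \ref{lem:div} can thus be used with smaller discs that cover these points of $\{|s|<R\}$.
\end{Remark}

A known input matrix can always be created by placing integrators in front of the plant during the experiment. This removes the prior knowledge of $B_*$.

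\begin{Corollary}[Piecewise linear inputs]\label{cor:ramp}
Let $u$ be continuous, let $\dot u$ follow design (D1) or (D2), and let $N\ge2(n+m)$. Apply Theorem \ref{th:encl}, under Assumption \ref{as:known}, to the state $\col\{x,u\}$, the input $\dot u$, and the input matrix $\col\{0,I\}$. For almost every choice of the design parameters and all sufficiently small $\varepsilon>0$, this yields $\hat\cA$ and $\delta=O(\varepsilon)$ with $\|A_e-\hat\cA\|\le8\delta$ for every $(A,B)\in\Sigma$. No bound on $A_*$ or $B_*$ is used.
\end{Corollary}
\begin{proof}
The pair $(A_e,\col\{0,I\})$ is controllable whenever $(A,B)$ is, by the Hautus test. If $(A,B)\in\Sigma$, this pair is consistent with the record $\col\{y_i,u(T_i)\}$, with noise $\col\{w,0\}$ and $\col\{v_i,0\}$. Theorems \ref{th:exc}a) and \ref{th:encl} apply with $n+m$ in place of $n$.
\end{proof}

\subsection{Data-based event-triggered control with delays}
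Under Assumption \ref{as:known}, put $[\hat A~\hat B]:=[\hat\cA~B_*]$. Under Assumption \ref{as:bound}, or in Corollary \ref{cor:ramp} (where we set $\Sigma_0:=\Sigma$), let $[\hat A~\hat B]$ be the first $n$ rows of $\hat\cA$. In all cases,
\begin{equation}\label{eq:ball}
\big([A~B]-[\hat A~\hat B]\big)\big([A~B]-[\hat A~\hat B]\big)^T\preceq64\delta^2I\qquad\text{for all }(A,B)\in\Sigma_0 .
\end{equation}
This is a quadratic matrix inequality of the form that \cite{Berberich,Wang} obtain from derivative data, so it can be used in their design procedures. For completeness we give a self-contained condition, based on exact discretization and the standard S-procedure. Define
\[
\cF(d):=\big[\Phi(h)~~\Gamma(h)-\Gamma(h-d)~~\Gamma(h-d)\big],\qquad\cK:=\operatorname{diag}\{I,K,K\},\qquad\beta:=20\,\delta h\,e^{(\|[\hat A~\hat B]\|+8\delta)h},
\]
and let $\hat\cF$ and $\cF_*$ be the versions of $\cF$ for the estimated and the true pair.

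\begin{Theorem}[Data-based stability condition]\label{th:control}
Let \eqref{eq:ball} hold, and consider the closed loop of Section \ref{sec:trigger}.
\begin{enumerate}
\item[a)] Suppose that there exist $P\succ0$ and $\mu>0$ such that
\begin{equation}\label{eq:lmi}
\big\|\col\{\hat\cF(d)\cK\zeta+q,\hat x\}\big\|_P^2-\big\|\col\{x,\hat x^-\}\big\|_P^2+\rho(x,\hat x)+\mu\big(\beta^2\|\cK\zeta\|^2-\|q\|^2\big)<0
\end{equation}
for all $d\in[\underline d,\bar d]$ and all $(\zeta,q)\ne0$, where $\zeta=\col\{x,\hat x^-,\hat x\}$. Then $x(t)$ and $\eta_j$ converge to zero exponentially for every pair in $\Sigma_0$ and every delay sequence.
\item[b)] Suppose that $K$, $\Omega$, and $P\succ0$ satisfy the model-based condition, namely \eqref{eq:lmi} with $\hat\cF=\cF_*$, $\beta=0$, and $q=0$. If $\delta=O(\varepsilon)$, as in Theorem \ref{th:encl}b) and Corollary \ref{cor:ramp}, then they satisfy \eqref{eq:lmi} for some $\mu$ and all sufficiently small $\varepsilon$.
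\item[c)] The model-based condition is feasible if $h$ is non-pathological, $\underline d=0$, and $\sigma_1,\sigma_2,\bar d>0$ are sufficiently small.
\end{enumerate}
\end{Theorem}
\begin{proof}
a) For $0\le t\le h$, we have $\|e^{A_et}-e^{\hat A_et}\|\le8\delta he^{(\|\hat A_e\|+8\delta)h}$. Since
\[
\cF(d)=[\Phi(h)~~\Gamma(h)~~0]+\Gamma(h-d)[0~~{-I}~~I]
\]
and $8(1+\sqrt2)<20$, it follows that $\|\cF(d)-\hat\cF(d)\|\le\beta$. With $\zeta_j=\col\{x_j,\hat x_{j-1},\hat x_j\}$, the closed loop satisfies
\[
x_{j+1}=\cF(d_j)\cK\zeta_j=\hat\cF(d_j)\cK\zeta_j+q_j,\qquad\|q_j\|\le\beta\|\cK\zeta_j\| .
\]
Let $\mathcal V_j:=\|\col\{x_j,\hat x_{j-1}\}\|_P^2+\eta_j$. By \eqref{eq:trig}, \eqref{eq:lmi}, and compactness of the delay interval, there are $c,c'>0$ such that
\[
\mathcal V_{j+1}-\mathcal V_j\le-c\|\zeta_j\|^2-\lambda\eta_j\le-c'\mathcal V_j .
\]
Thus $\zeta_j$ and $\eta_j$ decay exponentially. On $[jh,(j+1)h]$, $\|x(t)\|$ is bounded by a constant times $\|\zeta_j\|$.

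b) The model-based expression is at most $-c\|\zeta\|^2$, uniformly in $d$. The terms of the first norm that contain $q$ are bounded by a constant times $\|\zeta\|\|q\|+\|q\|^2$. For large $\mu$, the form in \eqref{eq:lmi} with $\hat\cF=\cF_*$ and $\beta=0$ is therefore uniformly negative definite in $(\zeta,q)$. The true pair belongs to $\Sigma_0$, so $\|\hat\cF-\cF_*\|\le\beta=O(\varepsilon)$, and definiteness persists for small $\varepsilon$.

c) The true pair $(\Phi(h),\Gamma(h))$ is controllable, as shown in the proof of Theorem \ref{th:exc}c). Choose $K$ such that $\Phi(h)+\Gamma(h)K$ is Schur stable. For $d=0$, the update of $\col\{x,\hat x^-\}$ is a Schur stable linear map plus a term linear in $\hat x-x$. Take a strict Lyapunov matrix $P$ of this map, and let $\Omega$ be a large multiple of $I$. The condition then holds for $\sigma_1=\sigma_2=d=0$, and by continuity for small positive values.
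\end{proof}

Condition \eqref{eq:lmi} is a family of linear matrix inequalities in $(P,\Omega,\mu)$ for fixed $K$, indexed by the scalar $d$. It is convex in $K$ when the other variables are fixed.

\subsection{Impossibility with an unrestricted input matrix}
By Theorems \ref{th:fund} and \ref{th:exc}, a generic exact record with $n+m+1$ intervals determines both system matrices. We now show that, for piecewise constant inputs, this conclusion can be lost completely under an arbitrarily small disturbance bound.

By a \emph{networked controller} we mean any causal rule that sends input values at instants without a finite accumulation point. It may know the plant and observe the state continuously. Each value arrives after a delay in $[\underline d,\bar d]$ chosen by the network, is applied on arrival, and is held until the next arrival. Values arrive in order, possibly simultaneously. The scheme \eqref{eq:trig} is a special case.

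\begin{Theorem}[Impossibility]\label{th:imp}
Let $\bar w>0$ and $\bar v\ge0$, and fix a finite experiment with piecewise constant input and noise-free samples $x_i$. Assume one of the following.
\begin{enumerate}
\item[i)] $A_*$ has a nonreal eigenvalue with nonnegative real part.
\item[ii)] $A_*$ has an algebraically simple eigenvalue $a>0$, with real left eigenvector $\xi_0$, and at least one other real eigenvalue. The experiment is of type (D2), the $\ell_i$ are rationally independent, and $\xi_0^T(A_*x_i+B_*u_i)\ne0$ for $0\le i<N$.
\end{enumerate}
Then there is $\nu>0$ with the following property. For every record with $\max_i\|y_i-x_i\|\le\nu$ and every $0\le\underline d<\bar d$, the set $\Sigma$ contains a system that no networked controller drives to the origin for all initial states and delays.
\end{Theorem}
\begin{proof}
\emph{Step 1: fast systems that fit the noise-free record.} We construct real pairs $(A_\omega,B_\omega)$, for $\omega$ in an unbounded set of positive numbers, with three properties:
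\begin{enumerate}
\item[1)] $A_\omega$ has an eigenvalue with nonnegative real part and imaginary part at least $\omega$;
\item[2)] $\|e^{A_\omega t}\|\le\kappa$ for $|t|\le T_N-T_0$, with $\kappa$ independent of $\omega$;
\item[3)] some trajectory with $\|w(t)\|\le\bar w/2$ passes through all $x_i$.
\end{enumerate}
We use repeatedly that the state at the end of interval $i$ is shifted by $r$ if one adds the disturbance
\begin{equation}\label{eq:shift}
e^{-A_\omega(T_{i+1}-t)}\,r/\ell_i,\qquad t\in[T_i,T_{i+1}).
\end{equation}

In case i), add the switching instants to the sampling instants, for this step only, so that the input is constant on each interval. Let $s_0$ be the eigenvalue, chosen with positive imaginary part. Let $\Pi$ be the spectral projector of the true matrix $A_e$ for $s_0$, and put $J:=\iu(\Pi-\bar\Pi)$. This matrix is real and commutes with $A_e$. Its last $m$ rows vanish because $s_0\ne0$, and $e^{J\varphi}$ is $2\pi$-periodic in $\varphi$. Let $[A_\omega~B_\omega]$ be the first $n$ rows of $A_e+\omega J$. Then $A_\omega$ has the eigenvalue $s_0+\iu\omega$, and
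\[
e^{(A_e+\omega J)t}=e^{A_et}e^{J\omega t},
\]
which gives 1) and 2). By Dirichlet's simultaneous approximation theorem, there are arbitrarily large $\omega$ for which all $\omega\ell_i$ are arbitrarily close to $2\pi\mathbb Z$. For these, the transitions over all intervals are arbitrarily close to the true ones, and \eqref{eq:shift} gives 3).

In case ii), choose real right eigenvectors $e_0$ for $a$ and $e_1$ for another real eigenvalue. Then $\xi_0^Te_0\ne0$ and $\xi_0^Te_1=0$. Choose a real $\xi_1$ with $\xi_1^Te_1=1$, and a real $(n-2)\times n$ matrix $E$ with kernel $\operatorname{span}\{e_0,e_1\}$. This kernel is invariant, so $EA_*=A_rE$ for some $A_r$. For $\tau\in(0,1]$, the complex number $z:=(\xi_0+\iu\tau\xi_1)^Tx$ and the vector $Ex$ are real-linear coordinates on $\R^n$. With $g^T:=\xi_0^TB_*/a$, define the real pair $(A_\omega,B_\omega)$ by
\[
\dot z=(a+\iu\omega)(z+g^Tu),\qquad E\dot x=A_rEx+EB_*u .
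\]
The second equation fits the record exactly. Put $c_i:=\xi_0^Tx_i+g^Tu_i$, which is nonzero by assumption. The true system satisfies $\xi_0^Tx_{i+1}+g^Tu_i=e^{a\ell_i}c_i$. Hence the values $z_i$ of $z$ along the record satisfy
\[
|z_i+g^Tu_i|=|c_i|+O(\tau^2),\qquad|z_{i+1}+g^Tu_i|=e^{a\ell_i}|c_i|+O(\tau^2).
\]
By Kronecker's theorem, rational independence implies that the phases $(e^{\iu\omega\ell_i})_i$ approach any prescribed phases along some sequence $\omega\to\infty$. So there are arbitrarily large $\omega$ with
\[
z_{i+1}+g^Tu_i-e^{(a+\iu\omega)\ell_i}(z_i+g^Tu_i)=O(\tau^2)\qquad\text{for all }i,
\]
where the constant is independent of $\tau$ and $\omega$. As in \eqref{eq:shift}, these mismatches are produced by a complex forcing of size $O(\tau^2)$ in the equation for $z$. It corresponds to a real disturbance with $Ew=0$, $\xi_0^Tw=O(\tau^2)$, and $\xi_1^Tw=O(\tau)$. Fix $\tau$ so small that 3) holds. Properties 1) and 2) hold for this fixed $\tau$.

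\emph{Step 2: nearby records.} Suppose that $\|y_i-x_i\|\le\nu$. By 2) and \eqref{eq:shift}, the trajectory can be made to pass through the $y_i$ with an additional disturbance of norm at most $\kappa(1+\kappa)\nu/\min_i\ell_i$. Choose $\nu$ so that this is at most $\bar w/2$. Then all pairs $(A_\omega,B_\omega)$ belong to $\Sigma$.

\emph{Step 3: the delays.} Choose one of these pairs, say $(A,B)$, with an eigenvalue $s=\alpha+\iu\omega'$ such that $\alpha\ge0$ and $2\pi/\omega'\le\bar d-\underline d$. Let $\xi$ be a left eigenvector, put $z:=\xi^Tx$, and take an initial state with $z(0)\ne0$. Let $t_0=0$, and let $t_k$ be the $k$th arrival time. While the input $u$ applied at $t_k$ is held,
\[
z(t)=c+e^{s(t-t_k)}\big(z(t_k)-c\big),\qquad c:=-\xi^TBu/s .
\]
Every closed interval of length $2\pi/\omega'$ after $t_k$ contains a time at which the two terms have the same argument, or one of them is zero. At that time,
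\begin{equation}\label{eq:nodecay}
|z(t)|=|c|+e^{\alpha(t-t_k)}|z(t_k)-c|\ge|z(t_k)| .
\end{equation}
Let the next value be sent at time $t'$. If $t'+\underline d\ge t_k$, the network delivers it at a time in $[t'+\underline d,t'+\bar d]$ satisfying \eqref{eq:nodecay}. Otherwise it delivers it at $t_k$, which lies in this interval. In both cases $|z(t_{k+1})|\ge|z(t_k)|$. If infinitely many values are sent, then $t_k\to\infty$. If not, \eqref{eq:nodecay} holds at arbitrarily large times after the last arrival. So $x(t)$ does not converge to zero.
\end{proof}

\begin{Remark}[Scope of the converse]
The conditions on the experiment in ii) hold for almost every design of type (D2), since $\xi_0^TB_*\ne0$. Irregular sampling thus removes all exact aliases, but it can admit approximate ones even when the true spectrum is real.

Step 3 uses varying delays. For $m=1$, an unknown constant period $h\in[\underline h,\bar h]$ with $\underline h<\bar h$, as considered in \cite{Wang}, is also an obstruction. For large $\omega'$, some admissible $h$ has $\omega'h\in\pi\mathbb Z$. Then $\Phi(h)$ has two independent left eigenvectors for one real eigenvalue of modulus at least one, and the sampled single-input pair is not stabilizable.
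\end{Remark}

\section{Examples}\label{sec:ex}
Both examples are worked out analytically.

\begin{Example}
For an integer $k\ge0$, let $\omega=\pi/2+2\pi k$ and
\[
A_*=\omega\begin{bmatrix}0&1\\-1&0\end{bmatrix},\qquad B_*=\omega\begin{bmatrix}0\\1\end{bmatrix}.
\]
Start at rest and hold the inputs $1,0,0$ on three intervals of length one. For every $k$, the noise-free samples are
\[
y_0=(0,0)^T,\qquad y_1=(1,1)^T,\qquad y_2=(1,-1)^T,\qquad y_3=(-1,-1)^T .
\]
Without information on $B_*$, the record therefore says nothing about $k$. With $B_*$ known, the experiment is exciting by Theorem \ref{th:exc}c).

For $z=e^s$, a direct calculation gives $\underline\sigma(D(s))^2=3+2|z|^2-\sqrt{1+16(\operatorname{Im}z)^2}$. Dividing by $\max(1,|z|^2)$ and minimizing yields $\gamma^2=16\sqrt2-22$, so $\gamma\approx0.79$. Since $V_u=2$, Lemma \ref{lem:spec} bounds the spectral radius of every system in $\Sigma_0$ by $2\omega/(\gamma-\varepsilon)$. For small $\varepsilon$, this is about $2.5$ times the true value, however many oscillations occur between two samples.
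\end{Example}

\begin{Example}
The inverted pendulum in \cite{Wang} is controllable, has $n=4$ and $m=1$, and has the eigenvalues $0,0,\pm\sqrt{10/3}$. For almost every experiment of type (D2), six noise-free intervals determine the system when $\varepsilon=0$. If $\bar w>0$ and $B_*$ is unrestricted, Theorem \ref{th:imp}ii) shows that almost every such noise-free record, of any finite length, admits no stability guarantee under varying delays. If any bound on $\|B_*\|$ is given, eight intervals suffice for small enough noise, by Theorems \ref{th:exc}--\ref{th:control}. With piecewise linear inputs, ten intervals suffice without that bound.
\end{Example}

\section{Concluding Remarks}\label{sec:con}
For controllable systems and sufficiently small noise, data-driven event-triggered control needs neither derivative data nor fast sampling. A number of state samples linear in the dimensions is enough for almost every input of the designs considered, provided that the input matrix is known or bounded, or that the experiment uses piecewise linear inputs. With piecewise constant inputs and an unrestricted input matrix, no guarantee under varying delays is possible for the systems and records of Theorem \ref{th:imp}.

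The admissible noise level depends on the system and the experiment and may be very small. We have not estimated it, nor shown that $2n$ intervals are necessary. These questions and the case of output measurements remain open.

\end{document}
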